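# Channel Capacity Governs the Worst-Case Depth of $K$-Level Reasoning in One-Step General-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The $K$-level policy gradient (KPG) of Reddi et al. repeats a gradient step so that each agent comes to respond to the updated policies of the others. It is known to reach such a mutually consistent update when the learning rate $\eta$ is small. We ask how many levels any method needs when $\eta$ is larger. We consider one-step general-sum games with $n$ agents, rewards in $[-1,1]$ and policy scores of norm at most one. Each agent is a noisy channel from its gradient to its next action, and we let $\mathcal C\le n\eta^2$ be the total Shannon capacity. At fixed accuracy, a deterministic scheme reaches consistency in $\exp(\mathcal C+O(1+\eta\sqrt n))$ gradient rounds. Conversely, if $\mathcal C$ is large and at least $\kappa n\eta^2$, every randomized scheme needs $\exp((1-\delta)\mathcal C)$ rounds in the worst case, at a constant accuracy of order $\kappa\delta^2$. This holds even with exact gradients and exact linear measurements of the rewards. For identical nondegenerate policies, bounded $\eta$ and small fixed accuracy, bounded depth is therefore possible exactly when $\eta=O(n^{-1/2})$, and polynomial depth exactly when $\eta=O(\sqrt{\log n/n})$.

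## 1 Introduction

When several agents take policy gradient steps at once, each of them optimizes against policies that are about to change. Reddi et al. [1] address this with KPG, which recomputes every agent's step against the latest tentative steps of the others. The limit of the recursion is a *mutually consistent* update, which they call a step of the Generalized Semi-Proximal Point Method (GSPPM). They prove that the recursion converges when $\eta<1/(L(n-1))$, where $L$ measures how strongly one agent's gradient depends on the other agents. They also name the cost of the levels as the main practical drawback of the method.

One may hope that a better recursion would remove the restriction on $\eta$. It could damp the levels, extrapolate between them, or model the other agents. We determine what all such changes can achieve in one-step general-sum games with bounded rewards and bounded policy scores.

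The answer depends on how much the agents can tell each other through a single update. An agent's gradient shifts its policy, and the others feel that shift only through a sampled action. This is a noisy channel, and we write $\mathcal C$ for the sum of the $n$ channel capacities. Suppose that $\mathcal C$ is large and of order $n\eta^2$. We prove that the logarithm of the worst-case number of rounds is then $(1\pm\delta)\mathcal C$, for any $\delta>0$ and any sufficiently small fixed accuracy. The policies may differ between agents, and their parameter dimension plays no role.

For identical nondegenerate policies, this limits how far the convergence condition of [1] can be relaxed. KPG itself works at $\eta=1/(2\sqrt n)$. No scheme of bounded depth improves on this rate by more than a constant factor, and no scheme of polynomial depth by more than $O(\sqrt{\log n})$.

## 2 Related works

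**Consistent policy updates.** KPG extends the level-$k$ gradient play of Liu and Pavel [2] from minimax problems to many agents. A related implicit update is clairvoyant multiplicative weights. Piliouras et al. [3] compute it by contraction at step sizes of order $1/n$, and Farina et al. [4] reach order $1/\sqrt n$. The general-sum part of our Proposition 4.2 is the analogue of the latter result and serves only as a baseline. We know of no earlier lower bound on computing a consistent update as a function of the learning rate.

**Lower bounds for fixed points and equilibria.** Hirsch et al. [5] hide a fixed point at the end of a path, and we use their idea of reversing the direction of motion in a shell around the path. Babichenko [6], Chen et al. [7] and Rubinstein [8] developed such constructions into a $2^{\Omega(n)}$ payoff-query bound for approximate Nash equilibria. Babichenko and Rubinstein [9] extended it to communication, and Goldberg and Katzman [10] derived bounds for Lipschitz games. Our routing of paths and our switching argument adapt the butterfly construction of Göös and Rubinstein [11]. The many-player bounds just cited leave the constant in the exponent undetermined, and their queries return pure payoffs or approximate expectations.

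**Exact oracles.** An exact policy gradient depends on every entry of a reward table. Indeed, a single exact query can reveal an entire game whose payoffs come from a known discrete set [6, 12]. We therefore perturb the rewards with Gaussian noise and use a divergence calculation from adaptive sensing [13]. Wu and Fang [14] also use Gaussian uncertainty against exact queries, for two-player matrix games.

**Information-theoretic methods.** Nekouei et al. [15] study games solved over physical communication channels, where more capacity helps. Here the channels are the policies themselves, and more capacity makes the problem harder. Our codes come from Feinstein's maximal-code argument [16]. Our algorithm combines the correct-on-error method of Hardt and Rothblum [17] with truncated importance weights. The role of relative entropy in it parallels results on statistical queries [18] and importance sampling [19].

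## 3 Preliminaries

We consider Markov games that end after one joint action. There are $n\ge2$ agents. Agent $i$ has a finite action set $A_i$ and a reward $R_i:\prod_jA_j\to[-1,1]$. Its policy $\pi_i(a_i\mid\theta_i)$ is positive and continuously differentiable in $\theta_i\in\mathbb R^{d_i}$. Its objective is
$$J_i(\theta_i,\theta_{-i})=\sum_aR_i(a)\prod_j\pi_j(a_j\mid\theta_j).$$

We study one update from fixed current parameters $\theta$, with learning rate $\eta>0$. The policies, $\theta$ and $\eta$ are known, and the rewards are unknown. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $[k]=\{1,\dots,k\}$.

## 4 The depth of $K$-level reasoning

Write a candidate update as $\theta+\eta g$, where $g=(g_1,\dots,g_n)$. The updated policies are
$$W_i(a_i\mid z)=\pi_i(a_i\mid\theta_i+\eta z),\qquad P_g=\prod_iW_i(\cdot\mid g_i).$$
The gradient of agent $i$ against the others' updates is
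$$G_i(g)=\nabla_{\theta_i}J_i(\theta_i,\theta_{-i}+\eta g_{-i})=\mathbb E_{a\sim P_g}F_i(a_{-i}),\qquad F_i(a_{-i})=\sum_{a_i}R_i(a)\nabla\pi_i(a_i\mid\theta_i).\tag{1}$$
KPG is the iteration $g^{(0)}=0$, $g^{(k)}=G(g^{(k-1)})$, and a GSPPM step is a fixed point of $G$. We call $g$ **$\epsilon$-consistent** if
$$\frac1n\sum_i\|g_i-G_i(g)\|\le\epsilon.$$
Both $F_i$ and $G_i$ take values in the compact convex set of possible gradients,
$$Z_i=\Big\{\sum_{a_i}f(a_i)\nabla\pi_i(a_i\mid\theta_i):f\in[-1,1]^{A_i}\Big\}.$$
By Brouwer's theorem, $Z=\prod_iZ_i$ contains a consistent update for every $\eta$.

A **scheme** works in adaptive rounds. In each round it chooses any product distribution $\mu$ on joint actions. It receives the exact action values $\mathbb E_{a_{-i}\sim\mu_{-i}}R_i(a_i,a_{-i})$ for all $i$ and $a_i$, which determine all policy gradients against $\mu$. It also receives the exact value of one linear functional of the reward tables, of its own choosing. Any measurable computation is allowed between rounds. One level of KPG costs one round.

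The **depth** $K^*(\epsilon)$ is the least $K$ such that some randomized $K$-round scheme, for every choice of rewards, outputs an $\epsilon$-consistent $g$ with probability at least $2/3$.

Finally, $W_i$ is a channel with inputs in $Z_i$ and outputs in $A_i$. Its capacity $C_i$ is the maximum mutual information between input and output. We set
$$\mathcal C=\sum_iC_i.$$
By compactness and Carathéodory's theorem, the maximum is attained by a finitely supported input law $\nu_i$. Let $Q_i$ be the resulting output law. The optimality conditions for capacity [20, Theorem 4.5.1], applied to the support of $\nu_i$ together with any further input, give
$$\mathrm{KL}\big(W_i(\cdot\mid z)\,\|\,Q_i\big)\le C_i\quad\text{for all }z\in Z_i,\quad\text{with equality on the support of }\nu_i.\tag{2}$$

### 4.1 Theoretical analysis

We first record what KPG achieves, and then bound the depth from both sides. Proofs are in Appendix A.

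**Assumption 4.1.** *The scores satisfy $\|\nabla\log\pi_i(a_i\mid\vartheta)\|\le1$ for all $i$, $a_i$ and $\vartheta\in\mathbb R^{d_i}$.*

A score bound $B$ reduces to this case by rescaling the parameters, which replaces $\eta$ by $\eta B^2$ and $\epsilon$ by $\epsilon/B$. Softmax policies are thus included. Under the assumption, $Z_i$ lies in the unit ball and
$$\Big|\log\frac{W_i(a_i\mid z)}{W_i(a_i\mid z')}\Big|\le\eta\|z-z'\|,\qquad\|W_i(\cdot\mid z)-W_i(\cdot\mid z')\|_1\le\eta\|z-z'\|.\tag{3}$$
It follows that, for $z\in Z_i$,
$$\Big|\log\frac{W_i(a_i\mid z)}{Q_i(a_i)}\Big|\le2\eta,\qquad C_i\le\min\{\eta,\eta^2\}.\tag{4}$$
For the second bound, use $C_i\le\max_z\mathrm{KL}(W_i(\cdot\mid z)\|W_i(\cdot\mid0))$ and $\mathrm{KL}(P\|P')\le\sum(P-P')\log(P/P')$.

**Proposition 4.2.** *Under Assumption 4.1, the KPG iterate $g^{(k)}$ is $\lambda^k$-consistent for $\lambda=\eta\sqrt{n-1}$. If all agents have the same reward, this also holds for $\lambda=\sqrt2\,\eta e^{\eta/2}$.*

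The proof shows that our games satisfy the Lipschitz assumption of [1] with $L=1$. When $\lambda\ge1$ the proposition gives no convergence, but a different scheme always succeeds.

**Theorem 4.3.** *Under Assumption 4.1, for every $\eta>0$ and $\epsilon\in(0,1)$,*
$$K^*(\epsilon)\le1+\frac2{\epsilon^2}\exp\Big(\mathcal C+\eta\sqrt{8n\log(8/\epsilon)}\Big).$$
*The bound is achieved by a deterministic scheme that only evaluates $G$.*

Our main result is that the leading term of this exponent cannot be improved.

**Theorem 4.4.** *For all $\delta,\kappa\in(0,1)$ there is $\Lambda=\Lambda(\delta,\kappa)$ with the following property. Suppose that Assumption 4.1 holds and that $\mathcal C\ge\max\{\Lambda,\ \kappa n\eta^2\}$. Then*
$$K^*(\epsilon)\ge\exp\big((1-\delta)\mathcal C\big)\qquad\text{for every }\epsilon\le\frac{\kappa\delta^2}{36000}.$$

The proof divides the agents into a constant number of registers. Each register stores a symbol in its agents' gradients, using a code of rate close to capacity. The rewards decode these symbols from the sampled actions and push the registers along a hidden system of one path and several cycles, of total length about $e^{(1-\delta)\mathcal C}$.

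Only one register changes at each step, so the others remain decodable and little capacity is lost. An update can be consistent only at the end of the path. That end can be moved by a small change in the reward tables, and a slight perturbation of the rewards hides the change even from exact measurements.

The condition $\mathcal C\ge\kappa n\eta^2$ says that the policies respond to their parameters. It is automatic in the following setting.

**Corollary 4.5.** *Let all agents use copies of one fixed policy satisfying Assumption 4.1, at the same current parameter, where $\nabla\pi(a\mid\theta_i)\ne0$ for some action $a$. Let the learning rates $\eta_n$ be bounded. Then $\mathcal C=\Theta(n\eta_n^2)$, and for every sufficiently small fixed $\epsilon>0$:*

1. *$K^*(\epsilon)$ is bounded in $n$ if and only if $\eta_n=O(n^{-1/2})$.*
2. *$K^*(\epsilon)$ is polynomially bounded in $n$ if and only if $\eta_n=O(\sqrt{\log n/n})$.*
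3. *If $n\eta_n^2\to\infty$, all limit points of $\log K^*(\epsilon)/\mathcal C$ lie in $[1-O(\sqrt\epsilon),\,1]$.*

Together with Proposition 4.2, this shows that KPG already tolerates the best order of learning rate available at bounded depth.

### 4.2 Illustrative example

Let every agent have two actions and play the first with probability $1/(1+e^{-\theta_i})$, starting from $\theta_i=0$. Each agent then has the capacity of a binary symmetric channel (Appendix B). Writing $\mathsf H$ for binary entropy,
$$\mathcal C=n\Big(\log2-\mathsf H\Big(\frac1{1+e^{\eta/2}}\Big)\Big)=n\Big(\frac{\eta^2}{32}+O(\eta^4)\Big).$$

| Learning rate | Worst-case depth |
|---|---|
| $1/(2\sqrt n)$ | at most $\lceil\log_2(1/\epsilon)\rceil$, by KPG |
| $\sqrt{32\alpha\log n/n}$, with $\alpha>0$ fixed | $n^{\alpha}$ |
| $n^{-1/4}$ | $e^{\sqrt n/32}$ |
| $2\log9$ | $2^{(0.531\ldots)n}$ |

In the last three rows, the exponent is exact in the limit $n\to\infty$ followed by $\epsilon\to0$.

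### 4.3 Algorithmic implementation of the upper bound

The scheme of Theorem 4.3 keeps a model $\hat F_i$ of each function $F_i$ in (1). It proposes an update that is consistent in the model and tests it with one gradient evaluation. If the test fails, the residual corrects the model. The correction uses a truncated likelihood ratio of the other agents' actions, taken relative to the laws $Q_j$.

> **Algorithm 1: Consistency by model correction**
>
> Set $\tau=\exp\big(\mathcal C+\eta\sqrt{8n\log(8/\epsilon)}\big)$ and $\hat F_i\equiv0$ for all $i$. Repeat:
>
> 1. Choose $g\in Z$ with $g_i=\mathbb E_{P_g}\hat F_i$ for all $i$.
> 2. Evaluate $\Delta_i=G_i(g)-g_i$ for all $i$. If $\frac1n\sum_i\|\Delta_i\|\le\epsilon$, return $g$.
> 3. Let $w_i(a_{-i})=\prod_{j\ne i}W_j(a_j\mid g_j)/Q_j(a_j)$. For all $i$ and $a_{-i}$, replace $\hat F_i(a_{-i})$ by the Euclidean projection onto $Z_i$ of
> $$\hat F_i(a_{-i})+\min\{w_i(a_{-i})/\tau,\,1\}\,\Delta_i.$$

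Step 1 is possible by Brouwer's theorem and requires no access to the rewards.

## 5 Conclusion and discussion

For one-step general-sum games under the conditions of Theorem 4.4, the worst-case cost of a consistent update is exponential in the information that the update can carry. Since the hard games satisfy the Lipschitz assumption of [1], no change to the recursion can give an efficient guarantee at a fixed learning rate under that assumption alone. Higher derivatives of $J_i$, where they exist, are also linear in the rewards. Polynomially many of them per round therefore do not change the exponent when $\mathcal C\gg\log n$.

Further structure can help. With a common reward, as in the benchmarks of [1], Proposition 4.2 gives geometric convergence in one-step games for $\eta\le1/2$ and every $n$.

**Limitations.** The two exponents meet only as $\epsilon\to0$, and we do not determine the exponent at a given $\epsilon$. Algorithm 1 economizes on rounds, but its computation is impractical. The lower bound applies to any class of Markov games that contains the one-step games, whereas the upper bound is proved only for one step. The results concern a single update without parameter sharing, and they do not say that training requires consistent updates.

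## A Proofs

### A.1 Proof of Proposition 4.2

For a direction $v$, let $V_j=\langle v_j,\nabla\log\pi_j(a_j\mid\theta_j+\eta g_j)\rangle$. Under $P_g$ these variables are independent and centered, with $\mathbb EV_j^2\le\|v_j\|^2$. Differentiating (1) gives
$$\|DG_i(g)v\|=\eta\Big\|\mathbb E\Big[F_i\sum_{j\ne i}V_j\Big]\Big\|\le\eta\|v_{-i}\|.$$
This is the Lipschitz assumption of [1] with $L=1$. Squaring and summing over $i$ shows that $G$ is $\eta\sqrt{n-1}$-Lipschitz.

Now let all rewards equal $R$, and let $g\in Z$. For a vector $u$, put $U_i=\langle u_i,\nabla\pi_i(a_i\mid\theta_i)\rangle/W_i(a_i\mid g_i)$. Then $\mathbb EU_i=0$, and $\mathbb EU_i^2\le e^\eta\|u_i\|^2$ by (3). We have $\langle u,DG(g)v\rangle=\eta\,\mathbb E[R\sum_{i\ne j}U_iV_j]$. Independence and Cauchy–Schwarz give
$$\mathbb E\Big(\sum_{i\ne j}U_iV_j\Big)^2=\sum_{i\ne j}\big(\mathbb EU_i^2\,\mathbb EV_j^2+\mathbb E[U_iV_i]\,\mathbb E[U_jV_j]\big)\le2e^\eta\|u\|^2\|v\|^2.$$
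So $G$ is $\sqrt2\,\eta e^{\eta/2}$-Lipschitz on $Z$.

In both cases $\|g^{(k+1)}-g^{(k)}\|\le\lambda^k\|g^{(1)}\|\le\lambda^k\sqrt n$. Cauchy–Schwarz gives the claim. ∎

### A.2 Proof of Theorem 4.3

Let $Q=\prod_iQ_i$. The potential $\frac1n\sum_i\mathbb E_Q\|F_i-\hat F_i\|^2$ is nonnegative and initially at most one. Consider a round in which Algorithm 1 does not stop.

By (2) and (4), under $P_g$ the variable $\log w_i$ is a sum of $n-1$ independent terms in $[-2\eta,2\eta]$, with total mean at most $\mathcal C$. Hoeffding's inequality gives $P_g(w_i>\tau)\le\epsilon/8$.

Put $\bar w_i=\min\{w_i,\tau\}$. Step 1 ensures that $\Delta_i=\mathbb E_Q[w_i(F_i-\hat F_i)]$. Since $\|F_i-\hat F_i\|\le2$,
$$\big\|\mathbb E_Q[\bar w_i(F_i-\hat F_i)]-\Delta_i\big\|\le2P_g(w_i>\tau)\le\epsilon/4,\qquad\mathbb E_Q\bar w_i^2\le\tau.$$
Projection onto $Z_i$ does not increase the distance to $F_i$. Hence step 3 decreases $\mathbb E_Q\|F_i-\hat F_i\|^2$ by at least
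$$\frac2\tau\Big(\|\Delta_i\|^2-\frac\epsilon4\|\Delta_i\|\Big)-\frac{\|\Delta_i\|^2}\tau=\frac1\tau\Big(\|\Delta_i\|^2-\frac\epsilon2\|\Delta_i\|\Big).$$
The average of $\|\Delta_i\|$ exceeds $\epsilon$, so by convexity the potential falls by at least $\epsilon^2/(2\tau)$. There are at most $2\tau/\epsilon^2$ such rounds. ∎

### A.3 Proof of Theorem 4.4

Set
$$b=\lceil14/\delta\rceil,\qquad r=b-2,\qquad p=br,\qquad M=\big\lfloor e^{(b-4)\mathcal C/b^3}\big\rfloor,\qquad m=M^b.$$
Then $15\le b\le15/\delta$. It suffices to treat the accuracy
$$\epsilon_0=\frac{\kappa}{160b^2}\ge\frac{\kappa\delta^2}{36000}.$$
Constants $c_1,c_2,\dots$ are positive and depend only on $b$ and $\kappa$. "For large $\mathcal C$" means above a threshold depending only on these two numbers.

By (4), $\kappa n\eta^2\le\mathcal C\le n\eta$. Therefore
$$\eta\le1/\kappa,\qquad C_i\le1/\kappa,\qquad n\ge\kappa\mathcal C.\tag{5}$$

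Steps 1 and 2 build a combinatorial search problem. Steps 3 and 4 turn it into a game. Step 5 bounds what exact measurements reveal.

#### Step 1: A hidden path

A *symbol* consists of a digit in $\{0,\dots,m\}$, a tag in $[M]$ and a phase in $[p]$. The set $\Sigma$ of symbols has size
$$q=(m+1)Mp\le2pM^{b+1}\le2p\,e^{(b-3)\mathcal C/b^2}.\tag{6}$$

An *address* is an element of $[m]^r$ or the special address $o=(0,\dots,0)$. Each address $w$ has a *block* of positions $(w,1),\dots,(w,p)$. The digits along the block spell $w$ exactly $b$ times. Position $(w,\ell)$ has phase $\ell$ and belongs to the *register* $j\in[b]$ with $j\equiv\ell\pmod b$.

Let $\sigma$ be a permutation of the addresses. Join each position to the next one in its block. Also join $(u,p)$ to $(\sigma(u),1)$, unless $\sigma(u)=o$. The result is one directed path from $(o,1)$ to $(e,p)$, where $e=\sigma^{-1}(o)$, together with cycles whose lengths are multiples of $p$. We call $e$ the *end address*, and write $v+k$ for the position $k$ steps after $v$.

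For $w\ne o$ and $\ell<r$, the *key* of $(w,\ell)$ is
$$(\ell;\ u_{\ell+1},\dots,u_r,\ w_1,\dots,w_\ell),\qquad u=\sigma^{-1}(w).$$
Call $\sigma$ *good* if no key occurs more than $M$ times. A given key allows at most $m^\ell$ choices of $u$ and $m^{r-\ell}$ choices of $w$. For uniform $\sigma$, it occurs more than $M$ times with probability at most
$$\binom{m^\ell}{M+1}m^{-\ell(M+1)}\le\frac1{(M+1)!}.$$
There are at most $r(m+1)^r$ keys, which is polynomial in $M$. So for large $\mathcal C$, at least $3/4$ of the permutations are good.

An *instance* $\omega$ is a good $\sigma$ with an assignment of tags such that positions with the same key have distinct tags, and positions without a key have tag $1$. Write $c(v)$ for the symbol of position $v$ and $j(v)$ for its register. Every instance has the following property.

**(U)** *The symbols of $r$ consecutive positions determine those positions.*

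Indeed, if the last phase is at least $r$, the digits and phases give the address of the block. Otherwise they give the key of the last position, and its tag identifies it.

#### Step 2: A map that pushes along the path

Call every position other than $(o,1),\dots,(o,b-1)$ *eligible*. On the path, the first and last eligible positions are $v_0=(o,b)$ and $v_1=(e,p)$.

For eligible $v$, let $y(v)$ be the $b$-tuple of point masses on $\Sigma$ that places the symbols of $v-b+1,\dots,v$ in their registers. Interpolate along each edge:
$$\gamma(v+x)=(1-x)\,y(v)+x\,y(v+1),\qquad0\le x\le1.$$
On the path, extend $\gamma$ by $y(v_0)$ before $v_0$ and by $y(v_1)$ after $v_1$.

The *window* of $v$ consists of the $b-1$ positions $v-b+2,\dots,v$. Throughout $[v,v+1]$, the curve $\gamma$ gives mass one to each symbol of this window in its register.

A *state* is an array $\phi\in[0,1]^{[b]\times\Sigma}$ with at most one positive entry in each register. For eligible $v$, set
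$$\psi_v(\phi)=\min\{\phi_{j(v'),c(v')}:v'\text{ in the window of }v\}.$$
Call $v$ *active* if $\psi_v>0$. Ineligible or nonexistent positions have weight $\psi=0$.

**Lemma A.1.** *At most two positions are active at any state. If there are two, they are adjacent.*

*Proof.* Each window misses one register. So two active windows carry the same symbols in at least $b-2$ registers. Their phases form two intervals of length $b-1$ modulo $p$ with at least $b-2$ common elements. Since $p>2b$, the intervals are equal or offset by one.

If they are equal, (U) shows that the positions coincide. Otherwise, call the positions $v$ and $v'$, where the phase of $v'$ follows that of $v$. The runs of length $r$ ending at $v$ and at $v'-1$ have the same symbols, so $v'=v+1$ by (U). Finally, no three positions are pairwise adjacent. ∎

Let $\rho=\sum_v\psi_v$. If $\rho>0$, let $t$ be the $\psi$-weighted average of the active positions. Every active position is at distance less than one from $t$.

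Write $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$, and define
$$\alpha_j=\begin{cases}\operatorname{clip}(5\rho-1),&j\le3,\\ \operatorname{clip}(5\rho-2),&j>3,\end{cases}\qquad\qquad\beta=\operatorname{clip}(5\rho-3).$$
The map $\Phi=\Phi^\omega$ assigns to each register a distribution on $\Sigma$:
$$\Phi_j(\phi)=(1-\alpha_j)\,y_j(v_0)+\alpha_j\,\gamma_j\big(t+b(2\beta-1)\big).\tag{7}$$
For $\rho=0$ this is read as $y_j(v_0)$. Thus a clearly decoded position is pushed forward. As $\rho$ falls, the push turns backward, and then the registers are reset to $y(v_0)$ in two stages.

**Lemma A.2.** *For all states and all $j$, $\|\Phi_j(\phi)-\Phi_j(\phi')\|_1\le50b\,\|\phi-\phi'\|_\infty$.*

*Proof.* Let $\xi=\|\phi-\phi'\|_\infty$. The claim is trivial if $\xi\ge1/10$ or if $\rho,\rho'\le1/5$. So assume $\xi<1/10$ and, by symmetry, $\rho>1/5$.

Each weight changes by at most $\xi$, and Lemma A.1 gives $|\rho-\rho'|\le2\xi$. Some $v$ has $\psi_v>1/10$, so it is active at both states. At both states we then have $t=v+(\psi_{v+1}-\psi_{v-1})/\rho$. This gives $|t-t'|\le4\xi/\rho\le20\xi$.

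Each of $\alpha_j$ and $\beta$ changes by at most $10\xi$, and $\gamma_j$ is $2$-Lipschitz in $\ell_1$. The total change is at most $20\xi+2(20\xi+20b\xi)\le50b\xi$. ∎

Call a state *obedient* if $\phi_{j,c}\ge0.9$ whenever $\Phi_{j,c}(\phi)=1$. This places no condition on a register whose prescription is mixed, so we will never have to decode a mixture of codewords.

**Lemma A.3.** *If $\phi$ is obedient, then $\Phi(\phi)=y(v_1)$. In particular, the end address can be read from the positive entries of $\phi$, without knowledge of $\omega$.*

*Proof.* First suppose that $\Phi(\phi)$ is a point of the curve $\gamma$. It then prescribes a whole window with mass one. Obedience gives $\rho\ge0.9$, so $\Phi(\phi)=\gamma(t+b)$.

Unless $t+b$ lies beyond $v_1$, the position $\lfloor t+b\rfloor$ is therefore active. It lies between $b-1$ and $b$ steps ahead of $t$. This is impossible, because active positions are within distance one of $t$ and cycles are longer than $2b$. Hence $\Phi(\phi)=y(v_1)$. By obedience, the positive entries of $\phi$ are the last $b$ symbols of block $e$, and their digits and phases determine $e$.

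Now suppose that $\Phi(\phi)$ is not on the curve. By (7), $1/5<\rho<3/5$ and $\beta=0$. Moreover, if $t$ is on the path, then $t-b>v_0$. Let $v$ be active.

- Suppose $\rho\ge2/5$. Then $\Phi_j=\gamma_j(t-b)$ for $j\le3$. One of these three registers occurs in both the window of $v$ and the window of $\lfloor t-b\rfloor\in\{v-b-1,v-b\}$. These windows have disjoint sets of phases. Activity and obedience then give two positive entries in that register, a contradiction.
- Suppose $\rho<2/5$. Then $\Phi_j=y_j(v_0)$ for $j>3$. By obedience, the window of $v$ contains a symbol with digit $0$ and phase at most $b$. Such symbols occur only at $(o,1),\dots,(o,b)$. So $v$ is on the path and $v\le v_0+b-2$, which contradicts $t-b>v_0$. ∎

We next show that a local change can move the end. Fix an address $w\ne o$, and let $\sigma^w=(o\ w)\circ\sigma$. This detaches block $w$ from $u=\sigma^{-1}(w)$ and attaches it to $e$. The end address becomes $u\ne e$. Keys outside block $w$ are unchanged.

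Let $S(\omega,w)$ be the set of states at which some position in block $w$ or block $\sigma^{-1}(w)$ is active.

**Lemma A.4.** *Let $\omega,\omega'$ be instances with permutations $\sigma,\sigma^w$ and the same tags outside block $w$. Then $\Phi^\omega=\Phi^{\omega'}$ outside $S(\omega,w)\cup S(\omega',w)$.*

*Proof.* The instances differ only in the edges leaving $(u,p)$ and $(e,p)$, and in the first $r-1$ tags of block $w$. So every eligible position outside block $w$ has the same window symbols in both.

At a state outside the two sets, the active positions and their weights are therefore the same in both instances, and they lie outside blocks $w$, $u$ and $e$. Apart from $y(v_0)$, formula (7) reads only positions within $2b$ steps of an active one. Since $2b\le p-r$, these steps reach no changed edge or tag. ∎

#### Step 3: Storing symbols in gradients

Cut the list of agents where the cumulative capacity first reaches $\mathcal C/b,2\mathcal C/b,\dots,(b-1)\mathcal C/b$. By (5), this gives sets $I_1,\dots,I_b$ with capacities $\mathcal C_j=\sum_{i\in I_j}C_i\ge\mathcal C/b-1/\kappa$. The agents in $I_j$ will implement register $j$. Put
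$$s=\frac{\mathcal C}{b^2},\qquad h=\frac s{8\eta},\qquad H=\frac{8b^2}\kappa,\qquad\zeta=\frac{\sqrt{2n}}h.$$
The hypothesis $\mathcal C\ge\kappa n\eta^2$ gives
$$\frac{n\eta}h\le H,\qquad\zeta^2\le\frac{128b^4}{\kappa\mathcal C},\qquad H\epsilon_0=0.05.\tag{8}$$

**Lemma A.5.** *For large $\mathcal C$ and each $j$, there are codewords $x^c\in\prod_{i\in I_j}Z_i$ and sets $D_j^c\subseteq\prod_{i\in I_j}A_i$, indexed by $c\in\Sigma$, such that $P_{x^c}(D_j^c)\ge0.98$ and distinct sets are at Hamming distance more than $2h$.*

*Proof.* All products in this proof are over $I_j$. For $x$ in the support of $\nu=\prod\nu_i$, let $\iota_x(a)=\log(P_x(a)/Q(a))$ and $B_x=\{a:\iota_x(a)\ge\mathcal C_j-s\}$. By (2), $\iota_x$ has mean $\mathcal C_j$ under $P_x$. By (4) and Hoeffding's inequality, for large $\mathcal C$,
$$1-P_x(B_x)\le e^{-s^2/(8n\eta^2)}\le e^{-\kappa\mathcal C/(8b^4)}\le0.01.$$

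Take a maximal family of pairs $(x,D)$ with $D\subseteq B_x$ and $P_x(D)\ge0.98$, whose sets are at pairwise distance more than $2h$. Let $q'$ be its size, and let $N$ be the union of the closed $2h$-neighborhoods of its sets.

Changing one action changes $\iota_x$ by at most $4\eta$. Thus $\iota_x\ge\mathcal C_j-2s$ on the neighborhood of the set paired with $x$. It follows that $Q(N)\le q'e^{2s-\mathcal C_j}$.

By maximality, $P_x(B_x\setminus N)<0.98$ for every $x$ in the support of $\nu$, so $P_x(N)\ge0.01$. Averaging over $\nu$ gives $Q(N)\ge0.01$. Therefore
$$q'\ge0.01\,e^{(b-2)\mathcal C/b^2-1/\kappa},$$
which exceeds $q$ for large $\mathcal C$, by (6). ∎

Each agent lies in one set $I_j$, so we may write $x_i^c$ for its coordinate of the codeword for $c$. A joint action $a$ defines a state
$$\phi_{j,c}(a)=\operatorname{clip}\big(1-\operatorname{dist}(a_{I_j},D_j^c)/h\big).$$
Changing one action changes at most two entries, each by at most $1/h$. The Efron–Stein inequality, summed over the entries, gives $\mathbb E\|\phi(a)-\phi(a')\|^2\le\zeta^2$ for independent $a,a'\sim P_g$.

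Hence every $g$ has an associated state $\phi^g$ with
$$\mathbb E_{a\sim P_g}\|\phi(a)-\phi^g\|_\infty\le\zeta.\tag{9}$$
For definiteness, take $\phi^g=\phi(a')$ for the first $a'$ minimizing the left side. This choice does not depend on the instance.

By (3), we can couple $a\sim P_g$ and $a'\sim P_{g'}$ coordinatewise so that
$$\mathbb E\|\phi(a)-\phi(a')\|_\infty\le\frac\eta{2h}\sum_i\|g_i-g_i'\|.\tag{10}$$
For the entries of register $j$, the sum can be restricted to $I_j$.

#### Step 4: The game

Choose an integer $\Gamma$, depending only on $b$ and $\kappa$, such that for large $\mathcal C$
$$\frac2\Gamma+50b\Big(\frac{1+2H}\Gamma+\zeta\Big)\le\epsilon_0.\tag{11}$$
This is possible by (8). By (5), we may assume $n\ge\Gamma$. Partition the agents a second time, into $\Gamma$ *groups* of size at most $2n/\Gamma$.

Let $\bar\phi(a)$ be $\phi(a)$ with its entries rounded down to multiples of $1/\Gamma$. There are $(1+\Gamma q)^b$ rounded states. Form a table indexed by rounded states, registers and symbols:
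$$\Theta(\bar\phi,j,c)=\Phi^\omega_{j,c}(\bar\phi)+\Xi(\bar\phi,j,c),$$
where the entries of $\Xi$ are independent $\mathcal N(0,q^{-4})$ variables. The noise is drawn once and is part of the game.

Let $\mathcal E$ be the event that every entry of $\Xi$ has absolute value at most $1/(\Gamma q)$. For large $\mathcal C$, its complement has probability at most
$$2bq(1+\Gamma q)^be^{-q^2/(2\Gamma^2)}\le1/16.$$

Since $x_i^c\in Z_i$, we can fix $f_i^c\in[-1,1]^{A_i}$ with $\sum_{a_i}f_i^c(a_i)\nabla\pi_i(a_i\mid\theta_i)=x_i^c$. For $i\in I_j$, define
$$R_i(a)=\frac\Gamma{\Gamma+1}\sum_{c\in\Sigma}\mathbb E_{\tilde a}\big[\Theta(\bar\phi(\tilde a),j,c)\big]\,f_i^c(a_i).\tag{12}$$
Here $\tilde a$ is obtained from $a$ by redrawing the actions of all agents in $i$'s group from their current policies. The expectation therefore does not depend on $a_i$. On $\mathcal E$ we have $\sum_c|\Theta(\bar\phi,j,c)|\le1+1/\Gamma$, so $|R_i|\le1$.

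**Lemma A.6.** *For large $\mathcal C$, on $\mathcal E$, if $g$ is $\epsilon_0$-consistent then $\phi^g$ is obedient.*

*Proof.* Let $i\in I_j$ belong to group $k$, and let $g^{[k]}$ be $g$ with the coordinates of that group set to zero. By (12),
$$G_i(g)=\frac\Gamma{\Gamma+1}\sum_c\mathbb E_{a\sim P_{g^{[k]}}}\big[\Theta(\bar\phi(a),j,c)\big]\,x_i^c.$$
Compare this with $X_i=\sum_c\Phi_{j,c}(\phi^g)x_i^c$. Removing the prefactor and removing the noise each cost at most $1/\Gamma$. Lemma A.2, (9) and (10) then give
$$\|G_i(g)-X_i\|\le\frac2\Gamma+50b\Big(\frac1\Gamma+\zeta+\frac\eta{2h}\sum_{l\in\text{group }k}\|g_l\|\Big).$$
Consistency implies $\sum_l\|g_l\|\le2n$. Since groups have size at most $2n/\Gamma$, the last term in the parentheses averages over $i$ to at most $2H/\Gamma$. By (11) and consistency,
$$\sum_i\|g_i-X_i\|\le2n\epsilon_0.$$

Suppose that $\Phi_{j,c}(\phi^g)=1$. Then $X_i=x_i^c$ for all $i\in I_j$. Lemma A.5, (10) and (8) give
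$$\mathbb E_{P_g}\phi_{j,c}(a)\ge0.98-H\epsilon_0=0.93.$$
By (9), $\phi^g_{j,c}\ge0.93-\zeta\ge0.9$. ∎

#### Step 5: What exact measurements reveal

Fix a $K$-round scheme that achieves accuracy $\epsilon_0$ with probability at least $2/3$ on every game. Run it on (12). If it receives answers that fit no admissible game, let it continue arbitrarily for its $K$ rounds.

By Lemmas A.3 and A.6, a fixed function of its output equals the end address with probability at least $\frac23\cdot\frac{15}{16}=\frac58$, for every instance.

For a query $\mu$, all agents in one group induce the same law of $\tilde a$. By (12), all action values are thus determined by $\Gamma bq$ linear functionals of $\Theta$. Any linear functional of the rewards is one more such functional. None of their coefficients depends on $\omega$. So the scheme can be simulated with
$$T=(\Gamma bq+1)K$$
adaptive linear measurements of $\Theta$. By Gram–Schmidt, we may take the measurement vectors $\chi_1,\dots,\chi_T$ to be orthonormal, with zero vectors in place of redundant measurements.

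Let $\mathbb P_Y$ be the law of the scheme's random seed and measurement results when $\Theta=Y+\Xi$. For a set $S$ of table coordinates, put
$$\mathfrak m_Y(S)=\mathbb E_Y\sum_{k=1}^T\big\|\chi_k|_S\big\|^2.$$
This is a measure on the coordinates, of total mass at most $T$.

Orthogonal components of $\Xi$ are independent. Given the past, a nonredundant measurement therefore has law $\mathcal N(\langle\chi_k,Y\rangle,q^{-4})$. Suppose that $Y$ and $Y'$ differ only on $S$, and by at most one in each coordinate. The chain rule and Cauchy–Schwarz give
$$\mathrm{KL}(\mathbb P_Y\|\mathbb P_{Y'})=\frac{q^4}2\,\mathbb E_Y\sum_k\langle\chi_k,Y-Y'\rangle^2\le\frac{q^4}2\,|S|\,\mathfrak m_Y(S).\tag{13}$$

From now on, identify $S(\omega,w)$ with the set of table coordinates whose rounded state belongs to it. Write $\mathfrak m_\omega$ for $\mathfrak m_Y$ with $Y=\Phi^\omega$. An active position fixes the symbols of $b-1$ registers, so
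$$|S(\omega,w)|\le2p\,\Gamma^{b-1}(1+\Gamma q)\,bq\le c_1q^2.$$
By Lemma A.1, a state has active positions in at most two blocks. Each block equals $w$ or $\sigma^{-1}(w)$ for at most two values of $w$. Hence
$$\sum_{w\ne o}\mathfrak m_\omega\big(S(\omega,w)\big)\le4T.\tag{14}$$

Take $\omega,\omega'$ as in Lemma A.4, with mean tables $Y,Y'$. Their end addresses differ, so the total variation distance between $\mathbb P_Y$ and $\mathbb P_{Y'}$ is at least $\frac58-\frac38=\frac14$.

Let $Y''$ equal $Y'$ on $S(\omega,w)$ and $Y$ elsewhere. It differs from $Y$ only on $S(\omega,w)$. By Lemma A.4, it differs from $Y'$ only on $S(\omega',w)$. The triangle inequality and Pinsker's inequality yield
$$\mathrm{KL}(\mathbb P_Y\|\mathbb P_{Y''})+\mathrm{KL}(\mathbb P_{Y'}\|\mathbb P_{Y''})\ge\frac1{16}.$$
By (13),
$$\mathfrak m_\omega\big(S(\omega,w)\big)+\mathfrak m_{\omega'}\big(S(\omega',w)\big)\ge\frac1{8c_1q^6}.\tag{15}$$

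It remains to average. For good $\sigma$, let $\bar{\mathfrak m}(\sigma,w)$ be the mean of $\mathfrak m_\omega(S(\omega,w))$ over a uniformly random admissible assignment of tags. For other $\sigma$, let it be zero.

Suppose that $\sigma$ and $\sigma^w$ are both good. Under either permutation, the tags outside block $w$ are independent uniform injections on the same key classes. The two assignments can therefore be coupled to agree outside block $w$, and (15) gives
$$\bar{\mathfrak m}(\sigma,w)+\bar{\mathfrak m}(\sigma^w,w)\ge\frac1{8c_1q^6}.$$

Now choose $\sigma$ and $w\in[m]^r$ uniformly and independently. The pair $(\sigma^w,w)$ has the same law as $(\sigma,w)$, and both permutations are good with probability at least $1/2$. By (14),
$$\frac{8T}{m^r}\ge\frac1{16c_1q^6}.$$
Using (6) and the definition of $T$, we obtain
$$K\ge c_2\frac{m^r}{q^7}\ge c_3M^{b^2-9b-7}.$$
Finally, $(b^2-9b-7)(b-4)\ge b^3-13b^2$. For large $\mathcal C$, the definition of $M$ gives
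$$K\ge c_4\,e^{(1-13/b)\mathcal C}\ge e^{(1-14/b)\mathcal C}\ge e^{(1-\delta)\mathcal C}.\qquad∎$$

### A.4 Proof of Corollary 4.5

Let $z=\nabla\pi(a\mid\theta_i)\ne0$. Both $z$ and $0$ lie in $Z_i$, and
$$W_i(a\mid z)-W_i(a\mid0)=\eta\|z\|^2+o(\eta)\qquad(\eta\to0).$$
With the uniform input law on $\{0,z\}$, Pinsker's inequality gives $C_i\ge\frac12\big(W_i(a\mid z)-W_i(a\mid0)\big)^2$. The capacity is also nondecreasing in $\eta$, because the sets $\eta Z_i$ are nested. Together with (4), this shows that on any bounded range of learning rates there is $\kappa\in(0,1)$ with
$$\kappa n\eta^2\le\mathcal C\le n\eta^2.$$

Fix $\epsilon\le\kappa/144000$. Theorem 4.3 gives $K^*(\epsilon)\le\exp(O(1+n\eta^2))$. Theorem 4.4 with $\delta=1/2$ gives $K^*(\epsilon)\ge\exp(\kappa n\eta^2/2)$ whenever $n\eta^2$ exceeds a constant. This proves parts 1 and 2. Part 3 follows from the same theorems with $\delta=\sqrt{36000\,\epsilon/\kappa}$. ∎

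## B Details of the illustrative example

The score of the logistic policy has absolute value below one, so Assumption 4.1 holds. At $\theta_i=0$ the two action probabilities have derivatives $\pm1/4$. Hence $Z_i=[-1/2,1/2]$.

Every $W_i(\cdot\mid z)$ is a mixture of the two laws at $z=\pm1/2$. By data processing, these two inputs suffice to attain capacity. They form a binary symmetric channel with crossover probability
$$\frac1{1+e^{\eta/2}}=\frac12-\frac\eta8+O(\eta^3).$$
The expansion $\log2-\mathsf H(\frac12-x)=2x^2+O(x^4)$ gives the formula in Section 4.2. At $\eta=2\log9$ the crossover probability is $1/10$, and the capacity is $0.531\ldots$ bits per agent.
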